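# Two Codes Suffice: Second-Order Optimal Age for Any Number of Monitors with Sparse Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source broadcasts independent $k$-symbol status updates to $m$ monitors over independent copies of a discrete memoryless channel. For the erasure channel, Yates, Najm, Soljanin and Zhong compared infinite incremental redundancy (IIR), which waits for every monitor, with fixed redundancy (FR), which uses no feedback. We prove that the better of these two strategies is within $o(\sqrt k)$ of the minimum average age over all causal codes, uniformly in $m$. The codes may be nonlinear and may mix updates. We assume that the channel has a unique capacity-achieving input distribution and positive dispersion. We also assume that each monitor returns at most polylogarithmically many bits per update duration, which allows acknowledgements. With capacity $C$ and dispersion $V$, the minimum age is
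$$\frac{3k}{2C}+\frac12\sqrt{\frac{kV}{C^3}}\,\min\{e_m,\sqrt{\ln k}\}+o(\sqrt k),$$
where $e_m$ is the expected maximum of $m$ independent standard Gaussians. In particular, such feedback has no second-order value once $m\ge\sqrt k$.

## I. Introduction

The age of information (AoI) at a monitor is the time elapsed since its freshest update was generated [2]. Yates, Najm, Soljanin and Zhong [1] asked how much redundancy minimizes the age over an erasure channel. Under IIR, an update is sent until all monitors acknowledge it. Under FR, each update gets a fixed number of slots. They showed that both strategies give a single monitor an age close to $1.5k/(1-\delta)$, where $\delta$ is the erasure probability. They also found numerically that FR overtakes IIR as monitors are added.

This leaves open whether either strategy is the right one. IIR makes fast monitors idle, while FR discards nearly complete updates. A code might avoid both losses by superimposing a new update on an old one, or by sending different updates to different monitors. We show that, with sparse feedback, no such code improves the second-order term.

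Our model is as follows. At each integer time $s\ge0$ the source can read an update $W_s$. The updates are independent and uniform on $q^k$ values, and $\log$ is to the fixed base $q\ge 2$. In slot $t$, the interval $(t-1,t]$, the source sends a letter $X_t$. This letter may be any function of $W_0,\dots,W_{t-1}$, of the feedback from earlier slots, and of independent randomness $\Theta$ shared with the monitors. Monitor $j$ receives $Y_{jt}$ through its own independent copy of a finite-alphabet memoryless channel $P(y|x)$.

At the end of slot $t$, a monitor may send a feedback symbol to the source and may *declare* one pair $(s,w)$ with $s<t$. Both actions are functions of its own outputs and $\Theta$. Let $u_j(t)$ be the largest $s$ for which monitor $j$ has declared $(s,W_s)$ by time $t$, or $0$ if there is none. The average age is
$$\Delta=\limsup_{T\to\infty}\frac1{mT}\sum_{j=1}^m\int_0^T \mathrm E[t-u_j(t)]\,dt .$$
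Wrong declarations carry no penalty, which only strengthens our lower bound. In our codes, their probability per slot can be made smaller than any fixed power of $1/k$.

We assume that the capacity-achieving input distribution $\pi$ is unique. Let $Q$ be its output distribution and put $\lambda(x,y)=\log[P(y|x)/Q(y)]$. Let $C_x$ and $V_x$ be the mean and variance of $\lambda(x,Y)$ given the input $x$. Recall that $C_x\le C$, with equality when $\pi(x)>0$. We assume that the dispersion $V=\sum_x\pi(x)V_x$ is positive, and write
$$\mu=k/C,\qquad \sigma^2=kV/C^3 .$$
For the $q$-ary erasure channel, $\mu=k/(1-\delta)$ and $\sigma^2=k\delta/(1-\delta)^2$, as in [1].

Feedback is *$b$-limited* if, in any $\lceil\mu\rceil$ consecutive slots, the feedback of each monitor lies in a fixed set of at most $2^b$ strings. Silence counts as a symbol, so timing is charged. Acknowledging each update needs $b=O(\ln k)$, whereas reporting every erasure needs $b$ of order $k$. Let $\Delta^*(k,m,b)$ be the infimum of $\Delta$ over all codes with $b$-limited feedback.

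**Theorem 1.** *Fix a channel as above and a constant $a>1$. As $k\to\infty$, uniformly in $m\ge1$ and in $3\log_2k\le b\le(\ln k)^a$,*
$$\Delta^*(k,m,b)=\frac{3\mu}2+\frac\sigma2\min\{e_m,\sqrt{\ln k}\}+O\!\left(\frac{\sqrt k\,\ln\ln k}{\sqrt{\ln k}}\right).\tag{1}$$
*IIR attains (1) when $e_m\le\sqrt{\ln k}$, and FR attains it otherwise.*

The main work is the following converse, which tolerates much more feedback.

**Theorem 2.** *Fix a channel as above. Let $b\ge\ln k$, and let $m_0$ be an integer with $1\le m_0\le\min\{m,\sqrt k/(b\ln^{15}k)\}$. Every code with $b$-limited feedback satisfies*
$$\Delta\ge\frac{3\mu}2+\frac\sigma2e_{m_0}-O\!\left(\frac{\sqrt k}{\ln k}\right),$$
*where the implied constant depends only on the channel and $q$.*

Earlier work on multi-symbol updates has mostly optimized within a family of schemes. Najm, Telatar and Nasser [3] solved the feedback-free erasure problem for $k=1$, and for $k>1$ they studied linear block codes. Discarding rules for one monitor were studied in [4], [5], and blocklength schedules in [6], [7]. Zhong, Soljanin and Yates [8] optimized the number of acknowledgements that a multicast source should wait for. Feng and Yang [9] mixed updates for two monitors, using per-symbol feedback.

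The closest results on channel coding concern a single message. Polyanskiy, Poor and Verdú [10] showed that an acknowledgement removes the square-root penalty for one receiver. Trillingsgaard, Yang, Durisi and Popovski [11] showed that the penalty can return when several receivers must acknowledge. Our IIR analysis is in their spirit. A converse for age must in addition cover codes that never finish one message before starting another, and in which each monitor may decode a different subset of the messages. Our concentration step uses the blowing-up method [12]; see [13] for related concentration of output probabilities.

Section II analyzes FR and IIR. Section III proves Theorem 2 and completes the proof of Theorem 1. Section IV evaluates the result, and Section V discusses its limits.

## II. AoI Under the FR and IIR Strategies

For any code, define the noise seen by monitor $j$ over $(s,t]$ as
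$$\xi_j(s,t)=\sum_{r=s+1}^t\big[\lambda(X_r,Y_{jr})-C_{X_r}\big].$$
It is a sum of bounded martingale differences. The following lemma is proved in the Appendix.

**Lemma 1.** *Suppose that a fixed input string of length $n$ contains each letter $x$ exactly $\kappa_x$ times. Then*
$$\mathrm E\max_{j\le m}[-\xi_j(0,n)]=e_m\Big(\sum_x\kappa_xV_x\Big)^{1/2}+O(\sqrt m).$$

Both strategies use threshold decoding as in [10]. For each pair $(s,w)$, the randomness $\Theta$ supplies an independent codeword, with i.i.d. letters drawn from $\pi$, for slots $s+1,s+2,\dots$. The pair *fires* at a monitor when the running sum of $\lambda$ between this codeword and the monitor's outputs first reaches $\gamma=k+A\log k$. Here $A\ge20$ is a constant.

Call a pair *spurious* if the source does not start sending its codeword at time $s$. For a spurious pair, $q$ raised to the running sum is a nonnegative supermartingale starting at $1$. The pair therefore fires with probability at most $q^{-\gamma}$. For a given $s$ and a given monitor, some spurious pair fires with probability at most $k^{-A}$.

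While the transmitted codeword is on the channel, its running sum is a random walk with bounded steps of mean $C$ and variance $V$. Let $\tau_j$ be the number of steps this walk needs to reach $\gamma$ at monitor $j$. Wald's identity gives $\mathrm E\tau_j=\mu+O(\ln k)$.

### A. Fixed Redundancy

The source starts a fresh update every $n=\lceil\mu+\sigma z\rceil$ slots, where $z^2=\ln k+2\ln\ln k$. In each block, a monitor declares the first pair of that block to fire. By Bernstein's inequality, it fails with probability
$$\epsilon\le e^{-z^2/2+o(1)}+k^{-A}=O\big(1/(\sqrt k\ln k)\big).$$
The renewal calculation in [1, Sec. III] uses only the fact that blocks are i.i.d. It gives
$$\Delta_{\rm FR}=\frac n{1-\epsilon}-\frac n2+\mathrm E[\tau_j\mid\text{success}] .$$
The last term is at most $\mathrm E\tau_j/(1-\epsilon)$. Hence, for every $m$,
$$\Delta_{\rm FR}\le\frac{3\mu}2+\frac\sigma2\sqrt{\ln k+2\ln\ln k}+O(\sqrt k/\ln k).\tag{2}$$

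### B. Infinite Incremental Redundancy

Let $m\le k^{3/4}$. First consider an ideal system in which no spurious pair fires. Each monitor acknowledges when the true pair fires, and the next update starts after $\bar\tau=\max_j\tau_j$ slots. These cycles are i.i.d., so [1, Sec. II-B] gives the age
$$\mathrm E\tau_j+\frac{\mathrm E\bar\tau^2}{2\mathrm E\bar\tau}.\tag{3}$$

By Hoeffding's inequality, with probability at least $1-k^{-20}$ we have $|\xi_j(s,t)|=O(\sqrt{(t-s)\ln k})$ for all $j$ and all $s<t\le2\mu$. On this event, every $\tau_j$ equals $\mu+O(\sqrt{k\ln k})$. The noise between time $\lceil\mu\rceil$ and any such time is $O(k^{1/4}\ln k)$, so
$$\bar\tau\le\mu+\frac1C\max_j[-\xi_j(0,\lceil\mu\rceil)]+O(k^{1/3}).$$
The exceptional event is negligible in the first two moments, because $\Pr\{\bar\tau>t\}\le me^{-\Omega(t)}$ for $t\ge2\mu$. Thus $\operatorname{Var}\bar\tau=O(k\ln k)$. Applying Lemma 1 conditionally on the codeword, and then Jensen's inequality, gives $\mathrm E\bar\tau\le\mu+\sigma e_m+O(k^{3/8})$.

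In the real system the monitors do not know when a cycle starts, so they try every starting time. We cut time into frames of $k^4$ slots and restart the protocol in each frame. A monitor tests all pairs whose timestamp lies in the current frame. When a pair fires, the monitor declares it, breaking ties arbitrarily. It also sends an acknowledgement, unless fewer than $\mu/2$ slots have passed since its previous acknowledgement or since the frame began. Any $\lceil\mu\rceil$ slots then contain at most two of its acknowledgements, so the feedback is $3\log_2k$-limited for large $k$.

Call a frame *clean* if no spurious pair fires and all decoding times lie in $[\mu/2,2\mu]$. Frames are i.i.d., and each is clean with probability $1-O(k^{-15})$. Runs of unclean frames therefore add $o(1)$ to the average age. In a clean frame the real and ideal systems agree. By Wald's identity, the frame boundaries add only $O(k^2)$ to the expected area of a frame. Thus (3) holds up to $o(1)$, and
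$$\Delta_{\rm IIR}\le\frac{3\mu}2+\frac\sigma2e_m+O(k^{3/8}),\qquad m\le k^{3/4}.\tag{4}$$

## III. AoI Under an Arbitrary Code

Fix a code with $b$-limited feedback, a set $\mathcal J$ of $m_0$ monitors, and a window of $T=k^4$ slots. We show that, with probability at least $1-2k^{-2}$, the age averaged over $\mathcal J$ and over the window obeys the bound of Theorem 2. Taking expectations, and averaging over windows and sets $\mathcal J$, then proves the theorem.

Move the time origin to the start of the window, and replace $u_j(t)$ by $\max\{u_j(t),0\}$. This can only reduce the age. Throughout, $k$ is large and $j,j'\in\mathcal J$. Put
$$L=\lceil\ln^3k\rceil,\qquad \ell=\Big\lceil\frac k{b\ln^{11}k}\Big\rceil,\qquad R=\frac{\sqrt k}{\ln k}.$$
The hypotheses of Theorem 2 give
$$m_0L\sqrt{k\ln k}=o(\ell),\qquad \ell=O(k/\ln^{12}k),\qquad \sqrt{\ell b}\,\ln k+b=O(R).\tag{5}$$

### A. What a Monitor Knows About Recent Updates

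Write $Y_{jt}=\psi(X_t,Z_{jt})$ with i.i.d. noise variables $Z_{jt}$. Let $\mathcal G_j$ consist of $\Theta$ and the entire noise sequences of all monitors other than $j$, including those outside $\mathcal J$.

For $c\le t$, let $p_j(c,t)$ be the conditional probability of the outputs that monitor $j$ actually observed up to time $t$, given $\mathcal G_j$ and all updates generated before time $c$. Define
$$\iota_j(c,t)=\log\frac{p_j(t,t)}{p_j(c,t)} .$$
This measures the information that monitor $j$ holds at time $t$ about $W_c,W_{c+1},\dots$, when all older updates are known. Note that $\iota_j(t,t)=0$.

Let $\hat Q_j(s,t)$ be the empirical distribution of monitor $j$'s outputs in $(s,t]$, and define the nonnegative loss
$$\Lambda_j(s,t)=\sum_{r=s+1}^t(C-C_{X_r})+(t-s)\,D\big(\hat Q_j(s,t)\,\|\,Q\big).$$
The next two lemmas are proved in the Appendix.

**Lemma 2.** *With probability at least $1-k^{-2}$, the following hold for all $j,j'\in\mathcal J$ and all integer times in the window.*

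*(a) If $c\le s<t$, then $|\xi_j(s,t)|=O(\sqrt{(t-s)\ln k})$ and*
$$\iota_j(c,t)-\iota_j(c,s)\le C(t-s)+\xi_j(s,t)-\Lambda_j(s,t)+O(\ln k).$$

*(b) If $c<c'\le t$ and monitor $j$ has declared $(c,W_c)$ by time $t$, then*
$$\iota_j(c,t)\ge k+\iota_j(c',t)-O(\ln k).$$

*(c) If $0<t-c\le2\mu$, then*
$$|\iota_j(c,t)-\iota_{j'}(c,t)|=O\big(\sqrt{(t-c)b}\,\ln k+b\big).$$

Part (c) is the only place where the feedback limit is used. It says that the source cannot give a fast monitor a private head start on a new update. A slow monitor receives essentially the same information about that update, and this uses up part of its channel.

**Lemma 3.** *With probability at least $1-k^{-2}$, the following holds. Let $t_0<\dots<t_h$ be integer times in the window, with $h\le L$. Suppose that, for each $i$, we have $|t_i-t_{i-1}-\mu|\le\ell$ and $\Lambda_j(t_{i-1},t_i)=O(\ell)$ for some $j$. Then*
$$\sum_{i=1}^h\max_{j\in\mathcal J}[-\xi_j(t_{i-1},t_i)]\ge hC\sigma e_{m_0}-O(LR).$$

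From now on we fix an outcome for which both lemmas hold. The rest of the argument is deterministic, so it may use times that depend on the whole outcome.

We may assume that the age averaged over $\mathcal J$ and the window is at most $2\mu$, since otherwise there is nothing to prove. Each monitor's age then has area at most $2m_0\mu T$. The age starts at $0$ and rises with slope at most one, so it never exceeds $2\sqrt{m_0\mu T}=O(k^{11/4})$.

### B. Age as a Sum of Nonnegative Costs

Fix a monitor and suppress its index. Let $0=g_0<g_1<\dots<g_N$ be the successive values of $u(t)$, and let $d_i$ be the time at which $g_i$ is reached. Call $(g_{i-1},g_i]$ *cycle $i$*. Its length is $n_i=g_i-g_{i-1}$, and its delay is $S_i=d_i-g_i$. With $y=T-g_N$, the area under the age curve is
$$\int_0^T(t-u(t))\,dt=\sum_{i=1}^Nn_i\Big(\frac{n_i}2+S_i\Big)+\frac{y^2}2 .\tag{6}$$

For $1\le l\le i$, repeated use of Lemma 2(b) gives $\iota(g_l,d_i)\ge(i-l+1)(k-O(\ln k))$. Compare this with the upper bound in Lemma 2(a). If $\nu$ is a sufficiently large constant times $\sqrt{k\ln k}$, we obtain
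$$d_i-g_l\ge(i-l+1)\mu',\qquad\text{where }\mu'=\mu-\nu.\tag{7}$$

Thus the updates are delivered no sooner than by a queue with service time $\mu'$. Define the waiting times $\beta_i$ and idle times $I_i\ge0$ of this queue by $\beta_1=0$ and, for $i\ge2$,
$$\beta_i=\max\{0,\beta_{i-1}+\mu'-n_i\},\qquad I_i=n_i-\mu'+\beta_i-\beta_{i-1}.\tag{8}$$
Then (7) says that $S_i\ge\mu'+\beta_i$. For $i\ge2$, define the *cost*
$$a_i=\mu'(\beta_i+I_i/2)+n_i(S_i-\mu'-\beta_i).$$
Both terms are nonnegative, and
$$a_i\ge\min\{\mu',n_i\}\,(S_i-\mu'+I_i/2).\tag{9}$$

With $\Psi(\beta)=\beta(\beta+\mu')/2$, substituting (8) gives the identity
$$n_i\Big(\frac{n_i}2+S_i-\frac{3\mu'}2\Big)=a_i+\Psi(\beta_{i-1})-\Psi(\beta_i)+I_i\Big(\beta_{i-1}+\frac{I_i}2\Big).$$
Sum this over $i\ge2$ and drop the last term, which is nonnegative. The left side for $i=1$ is at least $-\mu^2/8$. Also $\beta_N\le y-\mu'$, so $\Psi(\beta_N)\le y(y-\mu')/2$. Equation (6) now yields
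$$\int_0^T(t-u(t))\,dt\ge\frac{3\mu'}2T+\sum_{i=2}^Na_i-\mu'y-\frac{\mu^2}8.\tag{10}$$
The last two terms are $O(k^{15/4})=o(T)$.

For $3\le i\le N$, spread the mass $(a_{i-1}+a_i)/2$ uniformly over cycle $i$. Call the resulting measure $M_j$ for monitor $j$. Its total mass is at most $\sum_{i\ge2}a_i$. By (8), the mass of cycle $i$ is at least
$$\frac{\mu'}2\Big(\beta_{i-1}+\beta_i+\frac{I_i}2\Big)\ge\frac{\mu'}4|n_i-\mu'|.\tag{11}$$

All but $O(k^{11/4})$ of the window can be tiled by *blocks* of length $L\mu$ that lie in $(g_2,g_N]$ for every monitor in $\mathcal J$. We will prove that every such block $B$ satisfies
$$\frac1{m_0}\sum_{j\in\mathcal J}M_j(B)\ge L\mu\Big(\frac{3\nu}2+\frac\sigma2e_{m_0}-O(R)\Big).\tag{12}$$
Since $\mu'+\nu=\mu$, summing (12) over the blocks and inserting the result in (10) proves Theorem 2.

### C. A Cheap Block Has a Common Schedule

We may assume that the left side of (12) is at most $L\mu(3\nu/2+\sigma e_{m_0}/2)$. Since $e_{m_0}\le\sqrt{2\ln m_0}\le\sqrt{\ln k}$, this quantity is $O(L\mu\nu)$. By (5), every monitor then has
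$$M_j(B)=O(m_0L\mu\nu)=o(\mu\ell).\tag{13}$$

Let $B_r$ be $B$ with an interval of length $r\mu$ removed from each end. By (11), a cycle of length at least $2\mu'$ has density at least $\mu'/8$. If such a cycle met $B_3$, it would overlap $B$ in length at least $2\mu'$, contradicting (13). Hence every cycle that meets $B_3$ lies in $B$. For these cycles, (9), (11), (13) and $\nu=o(\ell)$ give
$$|n_i-\mu|\le\ell/4,\qquad|S_i-\mu|\le\ell/4.\tag{14}$$

We claim that *all monitors in $\mathcal J$ have exactly the same timestamps $g_i$ in $B_5$.* Let $g\in B_5$ be a timestamp of monitor $j$. By (14), any other monitor $j'$ has a timestamp $g'$ within $0.6\mu$ of $g$.

Suppose that $g'\ne g$. Let $c<c'$ be these two timestamps, and put $t=c'+\lceil\mu\rceil+\ell$. Then $t-c\le1.7\mu$. By (14), each of $W_c$ and $W_{c'}$ has been declared by one of the two monitors by time $t$.

Apply Lemma 2(b) to the monitor that made each declaration. Lemma 2(c) transfers both inequalities to monitor $j$ with error $o(k)$, so
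$$\iota_j(c,t)\ge k+\iota_j(c',t)-o(k)\ge2k-o(k).$$
But Lemma 2(a) gives $\iota_j(c,t)\le1.7k+o(k)$. This contradiction proves the claim.

Relabel the common timestamps in $B_5$ as $g_0<\dots<g_h$. By (14) and $L\ell=o(\mu)$, we have $L-O(1)\le h\le L$. Write $S_{ji},\beta_{ji},I_{ji},a_{ji}$ for monitor $j$'s quantities in the cycle that ends at $g_i$. These cycles and the one after them lie in $B$. Hence (9) and (14) give
$$M_j(B)\ge\sum_{i=0}^ha_{ji}\ge(\mu-\ell)\sum_{i=0}^h\Big(S_{ji}-\mu'+\frac{I_{ji}}2\Big).\tag{15}$$

### D. The Slowest Monitor Sets the Pace

We examine the monitors at the checkpoints $t_i=g_i+\ell$. Put $\xi_{ji}=\xi_j(t_{i-1},t_i)$. By Lemma 2(c) and (5), there are numbers $\phi_i$, common to all monitors, such that
$$\iota_j(g_i,t_i)=\phi_i+O(R)\qquad\text{for every }j\in\mathcal J.$$
Thus $\phi_i$ is the progress made on the new update by the $i$th checkpoint.

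*Bounds on the progress.* Lemma 2(a) gives $\phi_i\le C\ell+O(R)$. Monitor $j$ declares $W_{g_i}$ at time $g_i+S_{ji}$, which is after $t_i$. Parts (a) and (b) therefore give $k\le\phi_i+C(S_{ji}-\ell)+O(\nu)$. It follows that
$$|\phi_i|=O(\ell),\qquad \phi_h-\phi_0\ge-C(S_{jh}-\mu')-O(\nu)\quad\text{for every }j.\tag{16}$$

*Spacing of the updates.* By (14), every monitor has declared $W_{g_{i-1}}$ by time $t_i$. Lemma 2(b) gives $\iota_j(g_{i-1},t_i)\ge k+\phi_i-O(R)$. Lemma 2(a), applied over $(t_{i-1},t_i]$, bounds the same quantity from above. Hence, for every $j$ and $1\le i\le h$,
$$k+\phi_i-\phi_{i-1}\le Cn_i+\xi_{ji}-\Lambda_j(t_{i-1},t_i)+O(R).\tag{17}$$

Together with (14) and (16), this shows that $\Lambda_j(t_{i-1},t_i)=O(\ell)$, so Lemma 3 applies. Now drop $\Lambda_j$ from (17), choose for each $i$ the monitor with the smallest $\xi_{ji}$, and sum over $i$. The progress terms telescope because they are common to all monitors. Using (16), Lemma 3 and $\nu=O(LR)$, we obtain for every $j$
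$$\sum_{i=1}^h(n_i-\mu)\ge h\sigma e_{m_0}-(S_{jh}-\mu')-O(LR).$$
By (8) and $\beta_{j0}\le S_{j0}-\mu'$, the idle times therefore satisfy
$$\sum_{i=1}^hI_{ji}\ge h(\nu+\sigma e_{m_0})-(S_{j0}-\mu')-(S_{jh}-\mu')-O(LR).\tag{18}$$

*Delay of the updates.* Lemma 2(a,b) gives
$$k\le CS_{ji}+\xi_j(g_i,g_i+S_{ji})+O(\ln k).$$
For $i<h$, the endpoints of this noise interval are within $O(\ell)$ of $t_i$ and $t_{i+1}$. The noise term is thus $\xi_{j,i+1}+O(R)$. On summing, these terms add up to $\xi_j(t_1,t_h)$, which is $O(\sqrt{Lk\ln k})=O(LR)$. Hence
$$\sum_{i=1}^{h-1}(S_{ji}-\mu')\ge h\nu-O(LR).\tag{19}$$

Insert (18) and (19) in (15). The nonnegative terms $S_{j0}-\mu'$ and $S_{jh}-\mu'$ in (15) absorb the two boundary terms from (18). We get
$$M_j(B)\ge(\mu-\ell)\Big[h\Big(\frac{3\nu}2+\frac\sigma2e_{m_0}\Big)-O(LR)\Big].$$
Finally, $h=L-O(1)$, and both $\nu/L$ and $\nu\ell/\mu$ are $O(R)$. This proves (12), and with it Theorem 2. ∎

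### E. Proof of Theorem 1

The sequence $e_m$ is increasing. It satisfies $e_m=\sqrt{2\ln m}+O(\ln\ln m/\sqrt{\ln m})$ as $m\to\infty$ [17].

Put $m_*=\lfloor\sqrt k/(b\ln^{15}k)\rfloor$. Since $b\le(\ln k)^a$,
$$e_{m_*}=\sqrt{\ln k}-O(\ln\ln k/\sqrt{\ln k}).$$
Theorem 2 with $m_0=\min\{m,m_*\}$ gives the lower bound in (1).

If $e_m\le\sqrt{\ln k}$, then $m\le k^{3/4}$ for large $k$, and (4) gives the upper bound. Otherwise (2) gives it. ∎

## IV. Evaluation

Theorem 1 separates three regimes.

- **Fixed $m$.** The minimum age exceeds $3\mu/2$ by $\sigma e_m/2+o(\sqrt k)$. For two monitors this is $\sigma/(2\sqrt\pi)+o(\sqrt k)$. By Theorem 2, IIR remains second-order optimal even if the feedback budget is raised to $\sqrt k/(m\ln^{15}k)$ bits.
- **$m=\lceil k^\alpha\rceil$ with $0<\alpha<1/2$.** The excess is $(\sigma/2)\sqrt{2\alpha\ln k}+o(\sqrt k)$. IIR attains it, and FR does not.
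- **$m\ge\sqrt k$.** The excess is $(\sigma/2)\sqrt{\ln k}+o(\sqrt k)$, which FR attains without feedback.

The crossover between IIR and FR observed in [1] therefore occurs at $m=k^{1/2+o(1)}$. No third strategy with sparse feedback gains a term of order $\sqrt k$ on either side of it.

A feedback-free code for one monitor serves any number of monitors equally well. The third regime thus also gives the optimum without feedback, for every $m$:
$$\frac{3\mu}2+\frac\sigma2\sqrt{\ln k}+o(\sqrt k).$$
On the erasure channel, [1] proposed the packet length $\mu+\sigma\sqrt{\ln(2k/\pi\delta)}$. It agrees to within $o(\sqrt k)$ with the length used in Section II-A, which is second-order optimal among all causal feedback-free codes.

## V. Discussion

The converse explains why mixing updates does not help. A nearly optimal code must deliver the same updates to almost all monitors. With sparse feedback, it must also give them almost the same head start on each new update. The surplus of a fast monitor cannot be saved for later, so the source must either wait for the slowest monitor or abandon it. IIR and FR are these two choices.

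The results are asymptotic. The error in (1) is smaller than $\sqrt k$ only by a slowly growing factor, and we have not optimized the logarithmic powers in Theorem 2. The theorems give no numerical guarantee at a length such as $k=1000$.

Near $m=\sqrt k$, intermediate rules may improve on both strategies within the error term. Examples are IIR with a deadline, suggested in [1], and waiting for only some acknowledgements [8].

Per-symbol feedback is outside our hypotheses. It lets the source exploit what individual monitors have received, as in [9], and Lemma 2(c) then gives no useful bound. We also leave open monitors with unequal channels, and channels with several capacity-achieving input distributions.

## Appendix

**Proof of Lemma 1.** A sum of i.i.d. centered variables with finite fourth moment can be coupled with a centered Gaussian of the same variance so that the mean-square difference is bounded, uniformly in the number of terms [14]. Apply this separately to each input letter and each monitor. We obtain independent Gaussians $G_j$ of variance $\sum_x\kappa_xV_x$ with $\mathrm E(\xi_j+G_j)^2=O(1)$. The two expected maxima differ by at most
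$$\mathrm E\max_j|\xi_j+G_j|\le\Big(\sum_j\mathrm E(\xi_j+G_j)^2\Big)^{1/2}=O(\sqrt m).\qquad∎$$

**Proof of Lemma 2.** If $U$ has law $p$ on a finite set and $p'$ is any subprobability measure on that set, then
$$\Pr\{p(U)<\varepsilon p'(U)\}\le\varepsilon.\tag{20}$$
Take $\varepsilon=k^{-K}$ for a large constant $K$. For each choice of times, monitors and output type, we show that the desired statement fails with probability $O(\varepsilon)$. There are only polynomially many choices in $k$, so a union bound completes the proof.

Given $\mathcal G_j$ and the updates, each input is a function of monitor $j$'s earlier outputs. Hence $p_j(t,t)=\prod_{r\le t}P(Y_{jr}|X_r)$, and
$$\iota_j(c,t)-\iota_j(c,s)=\sum_{r=s+1}^t\log P(Y_{jr}|X_r)-\log\frac{p_j(c,t)}{p_j(c,s)}.\tag{21}$$
The last ratio is the conditional probability of the outputs in $(s,t]$, given the earlier outputs, $\mathcal G_j$, and the updates before time $c$.

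*(a)* The bound on $\xi_j$ is Azuma's inequality. Apply (20) to the conditional law in (21), taking for $p'$ the product law of each possible output type. Then choose the type that actually occurred. This gives
$$\log\frac{p_j(c,t)}{p_j(c,s)}\ge\sum_{r=s+1}^t\log Q(Y_{jr})+(t-s)D(\hat Q_j(s,t)\|Q)-\log\frac1\varepsilon .$$
Substituting in (21) proves (a).

*(b)* Let $U=(W_c,\dots,W_{c'-1})$. Let $p$ be its posterior law given $\mathcal G_j$, the updates before time $c$, and monitor $j$'s outputs up to time $t$. By Bayes' rule,
$$\iota_j(c,t)-\iota_j(c',t)=\log\big[p(U)\,q^{k(c'-c)}\big].$$
The monitor has declared at most $t-c$ values for $W_c$. Let $p'$ give mass $q^{-k(c'-c-1)}/(t-c)$ to each tuple whose first entry is one of these values. This is a subprobability measure. By (20), outside an event of probability $\varepsilon$, a correct declaration makes the last display at least $k-\log((t-c)/\varepsilon)$.

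*(c)* Put $n=t-c$. Condition throughout on $\Theta$, the updates before time $c$, all noise up to time $c$, and the entire noise sequences of the monitors other than $j$ and $j'$. Write $Y_j$ for monitor $j$'s outputs in $(c,t]$. Let $F$ be the pair of feedback strings sent by $j$ and $j'$ in these slots. It has at most $2^{4b}$ possible values.

*Freezing the feedback.* For each value $f$, run the system with the feedback of $j$ and $j'$ replaced by $f$. The resulting input string $X^f$ is a function of $W_c,\dots,W_{t-1}$ alone. Let $Y_j^f$ and $Y_{j'}^f$ be the corresponding outputs, formed with the actual noise. Given $X^f$, they have the same product law. Let $p_f$ be their common law after averaging over the updates. On the event $F=f$, the frozen and actual systems coincide.

For this paragraph only, condition also on the remaining noise of $j'$. Let $p(y,f)$ be the law of $(Y_j,F)$, and let $p(y)$ be its first marginal. Monitor $j$'s past noise affects the future only through its past outputs, so $p(Y_j)=p_j(c,t)/p_j(c,c)$. The additional conditioning does not change the law of $Y_j^f$. Hence $p(y,f)\le\min\{p(y),p_f(y)\}$. Apply (20) with the measures $2^{-4b}p(y)$ and $2^{-4b}p_f(y)$ on pairs $(y,f)$. With probability at least $1-2\varepsilon$,
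$$\varepsilon2^{-4b}\max\{p(Y_j),p_F(Y_j)\}\le p(Y_j,F)\le\min\{p(Y_j),p_F(Y_j)\}.$$
By (21) and $b\ge\ln k$, it follows that
$$\iota_j(c,t)=\sum_{r=c+1}^t\log P(Y_{jr}|X_r)-\log p_F(Y_j)+O(b).\tag{22}$$
The same argument gives (22) for $j'$, with the same laws $p_f$.

*Concentration for a frozen code.* Fix $f$, and put
$$\varepsilon'=\varepsilon2^{-4b},\qquad \rho=\big\lceil\sqrt{2n\ln(1/\varepsilon')}\big\rceil,\qquad \eta=\varepsilon'\big((n+1)|\mathcal Y|\big)^{-\rho},$$
where $\mathcal Y$ is the output alphabet. Call a string $y$ *smooth* if $p_f(y)\ge\eta\,p_f(y_E)$ for every set $E$ that omits at most $\rho$ coordinates. Here $p_f(y_E)$ denotes the marginal probability on $E$.

There are at most $(n+1)^\rho$ such sets. Apply (20) to each one, with $p'$ equal to the marginal on $E$ times the uniform law on the other coordinates. This shows that $Y_j^f$ is smooth with probability at least $1-\varepsilon'$. If two smooth strings differ in at most $\rho$ places, their probabilities under $p_f$ are within a factor $1/\eta$ of each other.

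By Markov's inequality, outside an event of probability $4\varepsilon'$, the conditional probability of smoothness given $X^f$ is at least $3/4$. Let $\theta$ be a conditional median of $\log p_f(Y_j^f)$ given $X^f$. The smooth strings with $\log p_f\le\theta$ then have conditional probability at least $1/4$. So do the smooth strings with $\log p_f\ge\theta$.

Under a product law, the bounded differences inequality [15] applies to the Hamming distance from a set. It shows that $Y_j^f$ lies within distance $\rho$ of both of these sets, except with probability $2\varepsilon'$. Thus, with probability $1-O(\varepsilon')$,
$$|\log p_f(Y_j^f)-\theta|\le\log(1/\eta)=O(\sqrt{nb}\,\ln k+b).$$
The same bound holds for $j'$, with the same $\theta$.

Finally, the sums $\sum_r\log P(Y^f_{jr}|X^f_r)$ for $j$ and $j'$ have the same conditional mean given $X^f$. By Hoeffding's inequality, they differ by $O(\sqrt{nb})$ with probability $1-O(\varepsilon')$. A union bound over $f$, followed by (22), proves (c). ∎

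**Proof of Lemma 3.** We first identify the composition of the input. A distribution $p$ achieves capacity if and only if $\sum_xp(x)(C-C_x)=0$ and $pP=Q$. Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear constraints. Since $\pi$ is unique, every input distribution $p$ satisfies
$$\|p-\pi\|=O\Big(\sum_xp(x)(C-C_x)+\|pP-Q\|\Big).\tag{23}$$

By Azuma's inequality, with probability $1-o(k^{-2})$, the input type $\hat p$ of every interval $(s,t]$ in the window satisfies
$$\|\hat pP-\hat Q_j(s,t)\|=O\big(\sqrt{\ln k/(t-s)}\big)\qquad\text{for all }j .$$
Combine this with $\Lambda_j=O(\ell)$, Pinsker's inequality and (23). It follows that each interval $(t_{i-1},t_i]$ contains the letter $x$ a total of
$$\kappa_x+O(\sqrt{\ell k})\text{ times},\qquad\text{where }\kappa_x=\lfloor\mu\pi(x)\rfloor.\tag{24}$$

Next, for each letter $x$, list the vectors $(\lambda(x,Y_{jr})-C_x)_{j\in\mathcal J}$ at the successive slots $r$ of the window in which $x$ is sent. Extend each list indefinitely by independent copies. Each input is chosen before the noise of its slot is drawn. Hence all entries of all lists are independent, each entry has independent coordinates, and its law depends only on $x$.

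Fix offsets $o=(o_x)$ with $0\le o_x\le T$. From each list $x$, take the entries numbered $o_x+(i-1)\kappa_x+1$ through $o_x+i\kappa_x$. Add all these vectors, and let $G_i(o)$ be the largest coordinate of the negative of the sum. Since $\sum_x\kappa_xV_x=C^2\sigma^2+O(1)$, Lemma 1 gives
$$\mathrm EG_i(o)=C\sigma e_{m_0}+O(k^{1/4}).$$

The sum $\sum_{i\le h}G_i(o)$ depends on at most $L\mu$ independent vectors, and each of them can change it by only $O(1)$. Apply the bounded differences inequality and a union bound over the polynomially many pairs $(o,h)$. With probability $1-o(k^{-2})$,
$$\sum_{i=1}^hG_i(o)\ge hC\sigma e_{m_0}-O\big(Lk^{1/4}+\sqrt{Lk\ln k}\big)=hC\sigma e_{m_0}-O(LR)\tag{25}$$
for all $o$ and all $h\le L$. With probability $1-o(k^{-2})$ as well, every sum of $n$ consecutive entries among the first $2T$ of a list has all coordinates $O(\sqrt{n\ln k})$.

Now let $o_x$ be the number of times that $x$ was sent in the window up to time $t_0$. By (24), the part of list $x$ used during $(t_{i-1},t_i]$ differs from the part used in $G_i(o)$ by $O(L\sqrt{\ell k})$ entries at each end. Therefore, by (5),
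$$\Big|\max_j[-\xi_j(t_{i-1},t_i)]-G_i(o)\Big|=O\Big(\sqrt{L\sqrt{\ell k}\,\ln k}\Big)=O(R).$$
Summing over $i$ and applying (25) proves the lemma. ∎
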